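\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ps}{p_{\star}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\crit}{\operatorname{crit}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Minimax estimation of a monotone drift function]{On the Minimax $\mathbb L^p$-Estimation of a Monotone Drift Function: Exact Rates and a Phase Transition in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The drift function of a $d$-dimensional diffusion process is estimated from $N$ independent paths observed on $[0,T]$. It is assumed to be dissipative (strictly decreasing if $d=1$), but it may be discontinuous. For every $p\in[1,\infty)$, we prove that the minimax $\mathbb L^p$-risk on a compact set is of exact order
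\[
(NT)^{-\min\left\{\frac{1}{d+2},\frac{2}{p(d+1)}\right\}}.
\]
There is no logarithmic factor, even at the transition point $p=2(d+2)/(d+1)$, and a single infinitely differentiable and dissipative estimator reaches all these rates. The upper bound is first established for a universal estimator of a monotone map, by means of an anisotropic approximation theorem, and is then applied to diffusion processes.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}
Let $d\ge1$, and let $X$ solve
\begin{equation}\label{sde}
X_t=x_0+\int_0^ta(X_s)ds+\int_0^t\sigma(X_s)dW_s,\quad t\in\R_+,
\end{equation}
where $x_0\in\R^d$ and $W$ is a $d$-dimensional Brownian motion. The constants $L\ge\mathfrak m>0$, $q,\kappa\ge1$ and $\alpha\in(0,1)$ are fixed throughout.

\begin{assumption}\label{ass_sde}
The maps $a:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d}$ are Borel and, for all $x,y\in\R^d$,
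\begin{gather}
\langle a(x)-a(y),x-y\rangle\le-\mathfrak m|x-y|^2,\qquad|a(x)|\le L(1+|x|)^q,\label{cond_a}\\
\kappa^{-1}I\le(\sigma\sigma^{\top})(x)\le\kappa I,\qquad\|\sigma(x)-\sigma(y)\|\le\kappa|x-y|^{\alpha}.\label{cond_sigma}
\end{gather}
\end{assumption}
\noindent
Equation (\ref{sde}) then has a unique weak solution, which does not explode and is a strong Markov process (see Stroock and Varadhan \cite{SV79}, Chapter 10). The set of Borel maps satisfying (\ref{cond_a}) is denoted by $\mathcal A$.

When $d=1$ and $a$ is differentiable, the first condition in (\ref{cond_a}) reads $a'\le-\mathfrak m$. This is the framework of Marie \cite{M26}, where $a$ and $\sigma$ are moreover of class $C^1$ with bounded derivatives. Theorem 2.2 of \cite{M26} turns any estimator of a $C^1$ function with negative derivative into a smooth decreasing one, while controlling its $\mathbb L^1$-risk. Theorem 3.1 of \cite{M26} deduces that $a$ has a smooth decreasing estimator with $\mathbb L^1$-risk of order $N^{-1/3}$ on a compact interval. That rate comes from the regularity of $a$, through a Nadaraya-Watson estimator. Our aim is to determine which rates follow from monotonicity alone, in every dimension and for every $\mathbb L^p$-loss.

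\medskip\noindent
{\bf Observation scheme:} The data are $N\ge1$ independent copies $X^1,\dots,X^N$ of $X_{|[0,T]}$, where $T\ge\Delta$ for a fixed $\Delta>0$. Our constants depend on neither $N$ nor $T$, so that both many short paths and one long path are covered. Given a compact set $Q\subset\R^d$ with nonempty interior, the risk of an estimator $\widehat a$ is
\[
\mathcal R_p(\widehat a,a)=\left(\int_Q\E(|\widehat a(x)-a(x)|^p)dx\right)^{\frac1p},\quad p\in[1,\infty).
\]

The literature on nonparametric drift estimation mostly relies on smoothness conditions. For independent copies, see Comte and Genon-Catalot \cite{CGC20}, Denis et al. \cite{DDM21} and Marie and Rosier \cite{MR23} when $d=1$, and Huang \cite{H26} for minimax rates over smoothness classes in higher dimension. For one long path, see for instance Dalalyan \cite{D05}.

\medskip\noindent
{\bf Estimators and main result:} Set
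\[
\ps=\frac{2(d+2)}{d+1}\quad{\rm and}\quad\rho(p)=\min\left\{\frac{1}{d+2},\frac{2}{p(d+1)}\right\}.
\]
Theorems \ref{thm_upper} and \ref{thm_lower} show that
\[
\inf_{\widehat a}\sup_{a\in\mathcal A}\mathcal R_p(\widehat a,a)\asymp(NT)^{-\rho(p)},\quad\forall p\in[1,\infty).
\]
So, monotonicity gives the rate of Lipschitz functions if and only if $p\le\ps$. The core of the paper is the upper bound at the critical exponent $\ps$, which implies all the other upper bounds. For $d\ge2$, our estimator is built in three steps. For each accuracy $2^{-j}$, pairwise tests select a piecewise affine map, defined on a union of ellipsoids. These maps are then combined pointwise. Finally, the result is replaced by a nearby smooth dissipative map. For $d=1$, an explicit rule based on local averages replaces the first two steps.

In one-dimensional regression, the $\mathbb L^p$-error of monotone estimators is studied in Zhang \cite{Z02} and Durot \cite{D07}, and monotone corrections of a given estimator in Dette et al. \cite{DNP06} and Chernozhukov et al. \cite{CFG09}. Multivariate isotonic regression (see Han et al. \cite{HWCS19}) concerns real-valued functions increasing in each variable, which is a different constraint. A bounded monotone map has locally bounded variation (see Alberti and Ambrosio \cite{AA99}). For bounded functions of bounded variation observed in white noise, del \'Alamo et al. \cite{ALM21} obtain the minimax rate $n^{-\min\{1/(d+2),1/(dp)\}}$ up to logarithmic factors. Our rate is polynomially faster as soon as $d\ge2$ and $p>1+2/d$. The exponent $2/(d+1)$ is the one known for the estimation of a convex set from noisy data (see Brunel \cite{B13}).

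Our proofs borrow several ideas. The sets $H_k(x)$ of Section \ref{sec_proof_approx} are translates of the enlargements of Burachik et al. \cite{BIS97}, and the convexification of the graph in the proof of Lemma \ref{lem_local} is in the spirit of Fitzpatrick \cite{F88}. Our cells play the role of the sections of Monge-Amp\`ere theory (see Guti\'errez \cite{G01}) and of the Macbeath regions of a convex body (see B\'ar\'any and Larman \cite{BL88}). Counting such regions by pairing them with polar ones is an idea used in Arya et al. \cite{AAFM22}. Coding by trees in order to avoid logarithmic factors follows Cohen et al. \cite{CDDD01}. Lemma \ref{lem_line} is an elementary relative of the weak-type estimates of Cohen et al. \cite{CDDD03}; see also Carlier et al. \cite{CDM24} on the near-singular sets of convex functions. On the statistical side, selection by tests follows Birg\'e \cite{B06}, the pointwise combination is a variant of Lepski's method \cite{LMS97}, and one-sided local averages of a monotone function are used in Cai et al. \cite{CLX13}.

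Section \ref{sec_universal} presents the universal estimator, Section \ref{sec_drift} gives the minimax rates for the drift function, and the proofs are gathered in Section \ref{sec_proofs}.

\medskip\noindent
{\bf Notations and basic definitions:}
\begin{itemize}
\item $\B$ is the closed unit ball of $\R^d$, $(e_i)$ is the canonical basis, and $|A|$ is the Lebesgue measure of a set $A$. For $K\subset\R^d$, $h_K(z)=\sup_{w\in K}\langle w,z\rangle$ and $K^{\circ}=\{h_K\le1\}$.
\item The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. In Sections \ref{sec_universal}, \ref{sec_proof_approx} and \ref{sec_proof_universal}, they depend only on $d$. Elsewhere, they depend only on $\Theta=(d,\mathfrak m,L,q,\kappa,\alpha,\Delta,x_0,Q)$. Two ellipsoids centered at $0$ are \emph{comparable} if each one is contained in $C$ times the other.
\item A map $u$ is \emph{monotone} if $\langle u(x)-u(y),x-y\rangle\ge0$ on its domain. The set of Borel monotone maps from $\B$ into $\B$ is denoted by $\mathcal M$.
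\item By the theorem of Debrunner and Flor \cite{DF64} and Zorn's lemma, a monotone map from a subset of $\R^d$ into $r\B$ extends to a monotone map from $\R^d$ into $r\B$. Such a map is continuous almost everywhere (see \cite{AA99}), hence Lebesgue measurable.
\end{itemize}

\section{Non-asymptotic $\mathbb L^p$-risk bounds for a universal estimator of a monotone map}\label{sec_universal}
In this section, the unknown is a map $u\in\mathcal M$. One observes a random finite measure $\widehat\nu$ on $\B$ and, for every Borel set $A\subset\B$ and every Borel map $\phi$ from $A$ into the unit sphere, a real random variable $Y(\phi)$ such that $Y(-\phi)=-Y(\phi)$. Set
\[
Z(\phi)=Y(\phi)-\int_A\langle\phi,u\rangle d\widehat\nu.
\]

\begin{assumption}\label{ass_test}
There is a known real number $n\ge1$ such that, for every $(A,\phi)$ as above and every $t\in(0,2]$,
\[
\Prob(|Z(\phi)|\ge t\widehat\nu(A))\le2\exp(-nt^2|A|).
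\]
\end{assumption}
\noindent
We begin with a deterministic result. A \emph{partial map} is a bounded Borel map $g$ from a Borel set $\Dom(g)\subset\B$ into $\R^d$. Set $J=\lfloor\log_2(n)/(d+2)\rfloor$.

\begin{theorem}\label{thm_approx}
Assume that $d\ge2$. There exist a countable family $\mathcal G$ of partial maps and weights $\Lambda:\mathcal G\to\R_+$, depending only on $d$ and satisfying $\sum_ge^{-\Lambda(g)}\le1$, with the following property. For every $u\in\mathcal M$ and $n\ge1$, there are $g_1,\dots,g_J\in\mathcal G$ such that $|g_j-u|\le2^{-j}$ on $\Dom(g_j)$ and
\[
\sum_{j=1}^J2^{-j\ps}\pen_j(g_j)\lesssim n^{-\frac{2}{d+1}},
\quad\textrm{where}\quad
\pen_j(g)=|\B\setminus\Dom(g)|+\frac{4^j\Lambda(g)}{n}.
\]
\end{theorem}
\noindent
We can now define the universal estimator $\widehat u$. Ties are always broken by a fixed enumeration.

\medskip\noindent
{\bf The case $d\ge2$.} For $j\in\{1,\dots,J\}$ and $g,g'\in\mathcal G$, consider
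\[
A_j(g,g')=\{x\in\Dom(g)\cap\Dom(g'):|g(x)-g'(x)|>4\cdot2^{-j}\}.
\]
With $A=A_j(g,g')$ and $\phi=(g-g')/|g-g'|$ on $A$, say that $g'$ \emph{refutes} $g$ at level $j$ if
\[
\left|Y(\phi)-\int_A\langle\phi,g\rangle d\widehat\nu\right|\ge2\cdot2^{-j}\widehat\nu(A).
\]
Let $\widehat g_j$ minimize over $\mathcal G$ the criterion
\[
\crit_j(g)=\pen_j(g)+\sup\{(|A_j(g,g')|-\pen_j(g'))_+:g'\textrm{ refutes $g$ at level $j$}\}.
\]
The minimum exists, because the supremum lies in $[0,|\B|]$ and the sublevel sets of $\Lambda$ are finite. Put $\widehat g_0=0$ on $\B$. For $x\in\B$, let $\widehat\jmath(x)$ be the largest $j\le J$ such that
\[
x\in\Dom(\widehat g_i)\quad{\rm and}\quad|\widehat g_i(x)-\widehat g_{i-1}(x)|\le15\cdot2^{-i},\quad\forall i\in\{1,\dots,j\}.
\]
Then, $\widehat u(x)$ is the projection of $\widehat g_{\widehat\jmath(x)}(x)$ on $\B$.

\medskip\noindent
{\bf The case $d=1$.} Set $s_l=2^l/\sqrt n$, and let $\overline l$ be the first $l\in\mathbb N$ such that $s_l\ge2$. For $x\in[-1,1)$ and $0\le l\le\overline l$, let $I_l^-$ and $I_l^+$ be the left and right neighbors of the interval containing $x$ in the partition $([i4^{-l},(i+1)4^{-l}))_{i\in\mathbb Z}$. If $I_l^{\pm}\subset[-1,1)$, let $U_l^{\pm}$ be the projection on $[-1,1]$ of $Y(\mathbf 1_{I_l^{\pm}})/\widehat\nu(I_l^{\pm})$, or $0$ when the denominator vanishes. Otherwise, $U_l^{\pm}=\pm1$. Then,
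\[
\widehat u(x)=U_{\widehat l}^+\quad{\rm with}\quad\widehat l=\underset{0\le l\le\overline l}{\rm argmin}\{|U_l^+-U_l^-|+s_l\}.
\]

\begin{theorem}\label{thm_universal}
For every $d\ge1$ and $u\in\mathcal M$, under Assumption \ref{ass_test},
\[
\int_{\B}\E(|\widehat u(x)-u(x)|^{\ps})dx\lesssim n^{-\frac{2}{d+1}}.
\]
\end{theorem}
\noindent
The estimator $\widehat u$ is neither smooth nor monotone. A standard minimum distance argument restores both properties for any preliminary estimator. We state it with the sign convention of the drift function.

\begin{proposition}\label{prop_smooth}
Consider $R>0$ such that $Q\subset R\B$, $\mu\ge0$, $M\in(0,\infty]$, $p\in[1,\infty)$ and $h>0$. Let $\mathcal S$ be the set of Lipschitz $C^{\infty}$ maps $s:\R^d\to\R^d$ such that $|s|\le M+2\mu R+1$ on $Q$ and
\[
\langle s(x)-s(y),x-y\rangle<-\mu|x-y|^2,\quad\forall x\neq y.
\]
There is a measurable, countably valued map $\Pi_h:\mathbb L^p(Q;\R^d)\to\mathcal S$ such that
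\[
\|\Pi_h(\widehat b)-b\|_{\mathbb L^p(Q)}\le2\|\widehat b-b\|_{\mathbb L^p(Q)}+h
\]
for every $\widehat b\in\mathbb L^p(Q;\R^d)$ and every bounded $b:Q\to\R^d$ for which $|b|\le M$ and $-b-\mu\,{\rm Id}$ is monotone.
\end{proposition}

\begin{remark}
Some comments on these results are in order.
\begin{enumerate}
\item Assumption \ref{ass_test} holds in the white noise model with noise level $(2n)^{-1/2}$, $\widehat\nu$ being Lebesgue's measure. For diffusion processes, it only requires a lower bound on the occupation measure. No upper bound or regularity is needed, so the beginning of the paths does not have to be discarded.
\item With $M=\infty$, Proposition \ref{prop_smooth} is the counterpart of Theorem 2.2 of \cite{M26} for all $d$ and $p$. It needs no derivative of $b$, and no value of $b$ has to be known.
\end{enumerate}
\end{remark}

\section{Minimax rates for the drift function in Model (\ref{sde})}\label{sec_drift}
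Let $R$ be the radius given by Lemma \ref{lem_occupation} below. It depends only on $\Theta$, and $Q\subset R\B$. With $M=L(1+R)^q$, the map $u=-a(R\,\cdot)/M$ belongs to $\mathcal M$. Extending $\phi$ by $0$ outside $A$, consider
\[
\widehat\nu(A)=\frac1{\Delta}\sum_{i=1}^N\int_0^T\mathbf 1_A\left(\frac{X_s^i}{R}\right)ds
\quad{\rm and}\quad
Y(\phi)=-\frac{1}{M\Delta}\sum_{i=1}^N\int_0^T\left\langle\phi\left(\frac{X_s^i}{R}\right),dX_s^i\right\rangle.
\]
As usual with continuous-time data, these integrals are regarded as observed; only countably many are used. Section \ref{sec_proof_upper} shows that the inequality in Assumption \ref{ass_test} holds with $n=\mathfrak cNT$, where $\mathfrak c>0$ depends only on $\Theta$. Let $\widehat u$ be the estimator of Section \ref{sec_universal} if $n\ge1$, and $\widehat u=0$ otherwise. Our estimator of $a$ is
\[
\widetilde a=\Pi_h(-M\widehat u(\cdot/R)),
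\]
where Proposition \ref{prop_smooth} is applied with $\mu=\mathfrak m$, $p=\ps$ and $h=(NT)^{-1/(d+2)}$. It is a Lipschitz $C^{\infty}$ map on $\R^d$ which fulfills the first condition in (\ref{cond_a}).

\begin{theorem}\label{thm_upper}
Under Assumption \ref{ass_sde}, for every $N\ge1$, $T\ge\Delta$ and $p\in[1,\infty)$,
\[
\mathcal R_p(\widetilde a,a)\lesssim(NT)^{-\rho(p)}.
\]
\end{theorem}
\noindent
The next result shows that none of these rates can be improved, even when $\sigma$ is known.

\begin{theorem}\label{thm_lower}
For every $\sigma$ satisfying (\ref{cond_sigma}), $N\ge1$, $T\ge\Delta$ and $p\in[1,\infty)$,
\[
\inf_{\widehat a}\sup_{a\in\mathcal A}\mathcal R_p(\widehat a,a)\gtrsim(NT)^{-\rho(p)},
\]
where the infimum is over all estimators. This remains true when $\mathcal A$ is restricted to its elements which are $C^{\infty}$ gradient fields with a bounded derivative.
\end{theorem}

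\begin{remark}
Let us compare these theorems with \cite{M26} and indicate their limits.
\begin{enumerate}
\item For $d=1$ and a fixed $T$, the rate $N^{-1/3}$ of Theorem 3.1 in \cite{M26} holds without any continuity of $a$, and in $\mathbb L^3$ instead of $\mathbb L^1$. Over $\mathcal A$, the exponent $3$ is the largest possible: for $p>3$, the minimax rate is $N^{-1/p}$.
\item The drift function need not be a gradient in Theorem \ref{thm_upper}. By Theorem \ref{thm_lower}, knowing that it is one would not change the rates. For $p>\ps$, the least favorable drift functions change by a constant amount across a layer of width $(NT)^{-2/(d+1)}$.
\item The estimator $\widetilde a$ does not depend on $p$, but it uses the constants $\Theta$. We make no claim about the computational cost of $\widehat g_j$ or $\Pi_h$, and report no numerical experiments.
\end{enumerate}
\end{remark}

\section{Proofs}\label{sec_proofs}

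\subsection{Proof of Theorem \ref{thm_approx}}\label{sec_proof_approx}
Extend $u$ to a monotone map from $\R^d$ into $\B$, and let $\psi$ be the gradient of the strictly convex function $x\mapsto\sqrt{1+|x|^2}$. It suffices to approximate $u+\psi$, since $\psi$ can then be subtracted from each element of $\mathcal G$. From now on, $u$ denotes this sum. Thus $|u|\le2$ and
\[
D(x,y):=\langle u(y)-u(x),y-x\rangle\ge\langle\psi(y)-\psi(x),y-x\rangle\ge0.
\]

\noindent
{\bf Step 1: local ellipsoids.} For $k\in\mathbb N$ and $x\in\R^d$, consider the closed convex set
\[
H_k(x)=\{w\in\R^d:\langle w,y-x\rangle\le2^{-k}+D(x,y),\ \forall y\in\R^d\}.
\]
It lies in $4\B$, because $D(x,y)\le4|y-x|$. The function $\lambda(x)=\min_{|e|=1}\langle\psi(x+e)-\psi(x),e\rangle$ is positive and continuous, and $D(x,y)\ge\lambda(x)|y-x|$ when $|y-x|\ge1$. So, $H_k(x)$ contains $\min\{2^{-k},\lambda(x)\}\B$. By John's theorem, there are a point $o_k(x)$ and an ellipsoid $F_k(x)$ centered at $0$ such that
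\[
o_k(x)+F_k(x)\subset H_k(x)\subset o_k(x)+dF_k(x).
\]
Set
\[
E_k(x)=2^{-k}F_k(x)^{\circ},\quad r_k(x)=\max_{w\in F_k(x)}|w|
\quad{\rm and}\quad
P_k(x)=u(x)+\frac{o_k(x)}4+\frac{F_k(x)}8.
\]
Since $0\in H_k(x)$ and $2F_k(x)\subset H_k(x)-H_k(x)\subset2dF_k(x)$, the following facts hold.
\begin{itemize}
\item[(a)] $H_k(x)\subset2dF_k(x)$. If $H_k(x)$ lies in a translate of a symmetric convex set $K$, then $F_k(x)\subset K$.
\item[(b)] $F_k(x)$ and $F_{k+1}(x)$ are comparable, because $H_{k+1}(x)\subset H_k(x)\subset2H_{k+1}(x)$.
\item[(c)] For $x\in\B$, $2^{-k-2}\B\subset E_k(x)\subset C\B$ and $P_k(x)\subset3\B$.
\end{itemize}

\begin{lemma}\label{lem_local}
There exist $c_1\in(0,1]$ and $C_1\ge1$, depending only on $d$, such that for all $k\in\mathbb N$ and $x,y\in\R^d$:
\begin{enumerate}
\item There is a skew-symmetric matrix $\Omega_k(x)$ such that
\[
u(x+z)-u(x)-\Omega_k(x)z\in C_1F_k(x),\quad\forall z\in3c_1E_k(x).
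\]
\item If $y\in x+c_1E_k(x)$, then $F_k(y)\subset C_1F_k(x)$ and $F_k(x)\subset C_1F_k(y)$.
\item If $k'\ge k$ and $P_k(x)\cap P_{k'}(y)\neq\emptyset$, then $y\in x+4E_k(x)$ and $F_{k'}(y)\subset C_1F_k(x)$.
\end{enumerate}
\end{lemma}
\noindent
This lemma is proved in Section \ref{sec_proof_local}.

\medskip\noindent
{\bf Step 2: cells.} Put $c_2=c_1/(1+C_1^2)$. For each $k$, let $\mathcal X_k$ be a maximal subset of $\B$ such that the sets $x+c_2E_k(x)$, $x\in\mathcal X_k$, are pairwise disjoint. By (c), $\mathcal X_k$ is finite and $\#\mathcal X_0\le C$. A pair $(k,x)$ with $x\in\mathcal X_k$ is called a \emph{node} of depth $k$. Its \emph{core} is $x+c_2E_k(x)$, its \emph{cell} is $x+c_1E_k(x)$, and its \emph{radius} is $r_k(x)$.

The cells of depth $k$ cover $\B$. Indeed, if $y\in\B$, then $y+c_2E_k(y)$ meets the core of some node $(k,x)$. Lemma \ref{lem_local}.(2), applied twice with a common point, gives $E_k(y)\subset C_1^2E_k(x)$. So $y\in x+c_1E_k(x)$.

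A node $(k+1,y)$ is a \emph{successor} of $(k,x)$ if their cells meet. In that case, by Lemma \ref{lem_local}.(2) and (b), $F_{k+1}(y)$ is comparable to $F_k(x)$, and $E_{k+1}(y)$ to $E_k(x)$. The cores of the successors of $(k,x)$ are therefore disjoint subsets of $x+CE_k(x)$ of volume at least $c|E_k(x)|$. So, a node has at most $C$ successors.

For $j\in\mathbb Z$, let $U(k,j)$ be the union of the cells of the nodes of depth $k$ and radius $>2^{-j}$. Let $\overline m(k,j)$ be the number of nodes of depth $\le k$ and radius $>2^{-j}$.

\begin{lemma}\label{lem_count}
For every nonincreasing family $(k_j)$ of nonnegative integers, indexed by a finite subset of $\mathbb Z$,
\[
\sum_j2^{k_j-2j}|U(k_j,j)|\le C
\quad\textrm{and}\quad
\sum_j2^{-j-\frac{d-1}2k_j}\,\overline m(k_j,j)\le C.
\]
\end{lemma}
\noindent
This lemma is proved in Section \ref{sec_proof_count}. It bounds the sums, and not only each of their terms, which is why no logarithm appears at $p=\ps$.

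\medskip\noindent
{\bf Step 3: frames.} Let $G$ be the locally compact group of affine bijections of $\R^d\times\R^d$ of the form
\[
\gamma(z,w)=(x_{\gamma}+A_{\gamma}z,\ v_{\gamma}+B_{\gamma}z+S_{\gamma}w),
\]
where $A_{\gamma}$ and $S_{\gamma}$ are invertible. The image under $\gamma^{-1}$ of the graph of $u$ is the graph of
\[
u^{\gamma}(z)=S_{\gamma}^{-1}(u(x_{\gamma}+A_{\gamma}z)-v_{\gamma}-B_{\gamma}z).
\]
Consequently, if $\gamma=\eta\theta$ in $G$, then
\begin{equation}\label{eq_frames}
u^{\eta}(x_{\theta}+A_{\theta}z)=v_{\theta}+B_{\theta}z+S_{\theta}u^{\gamma}(z),\quad\forall z\in\R^d.
\end{equation}
To each node $(k,x)$, attach a \emph{frame} $\gamma\in G$ such that
\[
x_{\gamma}=x,\quad A_{\gamma}\B=c_1E_k(x),\quad v_{\gamma}=u(x),\quad B_{\gamma}=\Omega_k(x)A_{\gamma},\quad S_{\gamma}\B=C_1F_k(x).
\]
By Lemma \ref{lem_local}.(1), $|u^{\gamma}|\le1$ on $3\B$.

We claim that a compact set $\mathcal K\subset G$, depending only on $d$, contains the frames of depth $0$, and contains $\theta=\eta^{-1}\gamma$ whenever $\eta$ is the frame of a node and $\gamma$ is that of one of its successors.

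At depth $0$, $x_{\gamma}$, $v_{\gamma}$, $A_{\gamma}^{\pm1}$ and $S_{\gamma}^{\pm1}$ are bounded by (c). Then $B_{\gamma}$ is bounded as well, because $|u|\le2$ and $|u^{\gamma}|\le1$ on $\B$. For a successor, $A_{\theta}^{\pm1}$ and $S_{\theta}^{\pm1}$ are bounded, by comparability of the ellipsoids. Since the cells meet, there is $z_*\in\B$ with $x_{\theta}+A_{\theta}z_*\in\B$, so $x_{\theta}$ is bounded. For $|z-z_*|\le c$, both $z$ and $x_{\theta}+A_{\theta}z$ lie in $3\B$, and (\ref{eq_frames}) gives $|v_{\theta}+B_{\theta}z|\le C$. Hence $B_{\theta}$ and $v_{\theta}$ are bounded, and the claim follows.

\medskip\noindent
{\bf Step 4: the family $\mathcal G$.} Fix a relatively compact open neighborhood $\mathcal V$ of the identity in $G$ such that, for every $\theta\in\mathcal V$,
\[
x_{\theta}+A_{\theta}\B\subset2\B\subset x_{\theta}+3A_{\theta}\B,\quad
|v_{\theta}|+3\|B_{\theta}\|+\|S_{\theta}\|\le2,\quad\|S_{\theta}^{-1}\|\le2.
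\]
The \emph{patch} of $\eta\in G$ is the affine map $y\mapsto v_{\eta}+B_{\eta}A_{\eta}^{-1}(y-x_{\eta})$ with domain $x_{\eta}+2A_{\eta}\B$. Assume that the frame $\gamma$ of a node $(k,x)$ belongs to $\eta\mathcal V$. Then the domain of this patch contains the cell of the node. Moreover, $|u^{\eta}|\le2$ on $2\B$ by (\ref{eq_frames}), and $\|S_{\eta}\|\le2\|S_{\gamma}\|$. So, on its whole domain,
\begin{equation}\label{eq_patch}
\textrm{the patch of $\eta$ differs from $u$ by at most $4C_1r_k(x)$.}
\end{equation}

By compactness, there is a finite set $\Sigma\subset G$ such that $\overline{\mathcal V}\mathcal K\subset\Sigma\mathcal V$. For a word $\mathbf s$ in the alphabet $\Sigma$, let $[\mathbf s]\in G$ be the product of its letters. A \emph{marked tree} is a nonempty finite set of words, closed under taking prefixes, some of which are marked. It defines a partial map $g$ as follows. The set $\Dom(g)$ consists of the points of $\B$ which lie in the domain of the patch of $[\mathbf s]$ for some marked word $\mathbf s$. At such a point, $g$ equals the patch of the first such word.

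Let $\mathcal G$ be the family of these maps, indexed by the marked trees. It does not depend on $u$ or $n$. A marked tree with $m$ words is determined by listing, in breadth-first order, the mark of each word and the letters which extend it. So there are at most $2^{(\#\Sigma+1)m}$ such trees, and the weights $\Lambda=(\#\Sigma+2)m$ satisfy $\sum_ge^{-\Lambda(g)}\le\sum_{m\ge1}2^{-m}=1$.

\medskip\noindent
{\bf Step 5: choice of $g_j$.} Let $j_0$ be the first integer such that $2^{j_0}\ge4C_1$, and set
\[
k_j=\left\lfloor\frac{2}{d+1}\log_2(n2^{-j})\right\rfloor\ge0,\quad j=1,\dots,J.
\]
Fix $j$, and call a node \emph{active} if its radius exceeds $2^{-j-j_0}$. Select all the nodes of depth $0$ and then, recursively, all the successors of the selected active nodes of depth $<k_j$. At most $C(1+\overline m(k_j,j+j_0))$ nodes are selected.

We give each selected node a word $\mathbf s$ such that its frame belongs to $[\mathbf s]\mathcal V$. At depth $0$, one letter suffices since $\mathcal K\subset\Sigma\mathcal V$. Any other selected node is a successor of a selected node, which already has a word $\mathbf s$. Its frame lies in $[\mathbf s]\mathcal V\mathcal K\subset[\mathbf s]\Sigma\mathcal V$, so it suffices to append one letter to $\mathbf s$. These words and the empty word form a tree. Mark the words of the selected inactive nodes, and let $g_j$ be the resulting partial map. By (\ref{eq_patch}), $|g_j-u|\le2^{-j}$ on $\Dom(g_j)$.

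Consider $y\in\B\setminus U(k_j,j+j_0)$. At each depth $0,\dots,k_j$, choose a node whose cell contains $y$. Each of them is a successor of the previous one, and the last one is inactive. The first inactive one is therefore selected, and $y\in\Dom(g_j)$. Thus,
\[
|\B\setminus\Dom(g_j)|\le|U(k_j,j+j_0)|
\quad{\rm and}\quad
\Lambda(g_j)\lesssim1+\overline m(k_j,j+j_0).
\]
Lemma \ref{lem_count}, with indices shifted by $j_0$, yields
\[
\sum_{j=1}^J\left(2^{k_j-2j}|\B\setminus\Dom(g_j)|+2^{-j-\frac{d-1}2k_j}\Lambda(g_j)\right)\le C.
\]
This is the desired inequality because, as $\ps=2+2/(d+1)$,
\[
2^{k_j-2j}\asymp n^{\frac2{d+1}}2^{-j\ps}
\quad{\rm and}\quad
2^{-j-\frac{d-1}2k_j}\asymp n^{\frac2{d+1}}2^{-j\ps}\frac{4^j}{n}.
\]

\subsubsection{Proof of Lemma \ref{lem_local}}\label{sec_proof_local}
Write $\tau=2^{-k}$ and $E_k(x)=A\B$, so that $F_k(x)=\tau(A^{\top})^{-1}\B$. To \emph{normalize} means to replace $u$ by the monotone map
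\[
z\longmapsto\tau^{-1}A^{\top}(u(x+Az)-u(x)).
\]
This divides $D$ and the tolerances $2^{-k'}$ by $\tau$, and transforms the sets $H_{k'}$ and $F_{k'}$ by $\tau^{-1}A^{\top}$. Skew-symmetric linear maps correspond to skew-symmetric linear maps. After normalization, $x=0$, $u(0)=0$, $\tau=1$ and $E_k(x)=F_k(x)=\B$.

\medskip\noindent
(1) Normalize, and consider
\[
\varphi(z)=\langle u(z),z\rangle\ge0\quad{\rm and}\quad S=\left\{\frac{z}{1+\varphi(z)}:z\in\R^d\right\}.
\]
By monotonicity, $\varphi(sz)\le s\varphi(z)$ for $s\in[0,1]$, so $\varphi\le1$ on $S$. Moreover, $0\in S$, and $S^{\circ}=H_k(0)\subset2d\B$ by (a). By the bipolar theorem, the closed convex hull of $S$ contains $(2d)^{-1}\B$. So, the convex hull of $S$ contains $\beta\B$ with $\beta=1/(4d)$.

Let $\Gamma$ be the convex hull of $\{(z,u(z)):z\in S\}$. Monotonicity reads $\langle u(y),z\rangle+\langle u(z),y\rangle\le\varphi(y)+\varphi(z)$. Taking convex combinations, for all $(z,v),(z',v')\in\Gamma$ and $y\in\R^d$,
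\begin{equation}\label{eq_gamma}
\langle u(y),z\rangle+\langle v,y\rangle\le1+\varphi(y)
\quad{\rm and}\quad
\langle v',z\rangle+\langle v,z'\rangle\le2.
\end{equation}
Choose $v_i^{\pm}$ such that $(\pm\beta e_i,v_i^{\pm})\in\Gamma$. Write the second inequality for $(z,v)=(\beta e_i,v_i^+)$ and for $(z,v)=(-\beta e_i,v_i^-)$, and add them. This gives $\langle v_i^++v_i^-,z'\rangle\le4$ for all $z'\in\beta\B$, so $|v_i^++v_i^-|\le4/\beta$. The same inequality also gives
\[
\langle v_i^+,e_l\rangle+\langle v_l^+,e_i\rangle\le\frac2{\beta}
\quad{\rm and}\quad
\langle v_i^-,e_l\rangle+\langle v_l^-,e_i\rangle\ge-\frac2{\beta}.
\]
Hence the matrix with columns $v_i^+/\beta$ has a symmetric part bounded by $C$. Its skew-symmetric part $\Omega$ thus satisfies $|v_i^{\pm}\mp\beta\Omega e_i|\le C$. Since $\varphi(y)=\langle u(y)-\Omega y,y\rangle$, the first inequality in (\ref{eq_gamma}) leads to
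\[
\beta|\langle u(y)-\Omega y,e_i\rangle|\le1+C|y|+|y|\,|u(y)-\Omega y|,\quad i=1,\dots,d.
\]
With $c_0=\beta/(2\sqrt d)$, the last term can be absorbed when $|y|\le c_0$, and
\begin{equation}\label{eq_flat}
|u(y)-\Omega y|\le C_0,\quad\forall y\in c_0\B.
\end{equation}
This proves (1) for any $c_1\le c_0/3$ and $C_1\ge C_0$.

\medskip\noindent
(2) Normalize, and subtract the linear map $\Omega$ from $u$. The subtraction changes neither $D$ nor the sets $H_{k'}(y)$. For $k'\ge k$ and $w\in H_{k'}(y)$, by (\ref{eq_flat}),
\begin{equation}\label{eq_support}
\langle w+u(y),\zeta-y\rangle\le1+\langle u(\zeta),\zeta-y\rangle\le1+C_0(c_0+|y|),\quad\forall\zeta\in c_0\B.
\end{equation}
If $|y|\le c_0/2$, this gives $|w+u(y)|\le C'$ for a constant $C'\ge1$. By (a), in the original coordinates,
\[
y\in x+\frac{c_0}2E_k(x)\ \Longrightarrow\ F_k(y)\subset C'F_k(x)\ \Longleftrightarrow\ E_k(x)\subset C'E_k(y).
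\]
Take $c_1=c_0/(3C')$. If $y\in x+c_1E_k(x)$, it follows that $x\in y+(c_0/2)E_k(y)$, and the roles of $x$ and $y$ can be exchanged.

\medskip\noindent
(3) In the original coordinates, put $z=y-x$, $F=F_k(x)$ and $F'=F_{k'}(y)$. By assumption, $u(x)+v/4=u(y)+v'/4$ for some $v,v'$ such that $v+F/2\subset H_k(x)$ and $v'+F'/2\subset H_{k'}(y)$. So,
\[
\langle v,z\rangle+\tfrac12h_F(z)\le\tau+D(x,y)
\quad{\rm and}\quad
-\langle v',z\rangle+\tfrac12h_{F'}(z)\le\tau+D(x,y).
\]
Since $\langle v-v',z\rangle=4D(x,y)$, the sum of these inequalities is
\[
2D(x,y)+\tfrac12h_F(z)+\tfrac12h_{F'}(z)\le2\tau.
\]
The three terms are nonnegative. Thus $z\in4E_k(x)$, $D(x,y)\le\tau$ and, by (a), $\langle w,z\rangle\le8d\tau$ for every $w\in H_{k'}(y)$.

In the coordinates used for (2), these facts give $|y|\le4$ and $\langle w+u(y),y\rangle\le8d+1$. Adding the latter to (\ref{eq_support}) yields $\langle w+u(y),\zeta\rangle\le C$ for all $\zeta\in c_0\B$. So $|w+u(y)|\le C''$ on $H_{k'}(y)$, and $F'\subset C''F$ by (a). It remains to take $C_1=\max\{C_0,C',C''\}$.

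\subsubsection{Proof of Lemma \ref{lem_count}}\label{sec_proof_count}
We need the following one-dimensional estimate, proved in Section \ref{sec_proof_line}.

\begin{lemma}\label{lem_line}
Let $f:\R\to[-2,2]$ be nondecreasing. For $j$ in a finite subset of $\mathbb Z$, let $t_j=t2^{-j}$ with $t>0$, and let $\delta_j>0$ be nondecreasing in $j$. Then,
\[
\sum_j\frac{t_j}{\delta_j}|\{y\in\R:f(y+\delta_j)-f(y-\delta_j)>t_j\}|\le48.
\]
\end{lemma}
\noindent
{\bf First inequality.} Set $t_j=2^{-j}/(2C_1\sqrt d)$ and $\delta_j=2^{-k_j}/t_j$, which increases with $j$. If $y\in U(k_j,j)$, then $r_{k_j}(y)>2^{-j}/C_1$ by Lemma \ref{lem_local}.(2). So, there are $w\in H_{k_j}(y)$ and $i$ such that $|w_i|>2t_j$. Testing the definition of $H_{k_j}(y)$ at the points $y\pm\delta_je_i$ gives
\[
2t_j<|w_i|\le t_j+u_i(y+\delta_je_i)-u_i(y-\delta_je_i).
\]
The coordinate $u_i$ is nondecreasing on each line directed by $e_i$, and all the cells lie in $C\B$. Apply Lemma \ref{lem_line} on those of these lines which meet $C\B$, use Fubini's theorem, and sum over $i$. Since $t_j/\delta_j\asymp2^{k_j-2j}$, the first inequality follows.

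\medskip\noindent
{\bf Second inequality.} Consider
\[
\mathcal X(k,j)=\{x\in\mathcal X_k:2^{-j}<r_k(x)\le2^{1-j}\}\quad{\rm and}\quad m(k,j)=\#\mathcal X(k,j).
\]
Let us show that a given point belongs to $P_{k_j}(x)$ for at most $C$ pairs $(j,x)$ with $x\in\mathcal X(k_j,j)$. Let $(j,x)$ and $(j',y)$ be two such pairs with $j'\le j$. Then $k_{j'}\ge k_j$, and Lemma \ref{lem_local}.(3) gives
\[
2^{-j'}<r_{k_{j'}}(y)\le C_1r_{k_j}(x)\le C_12^{1-j}.
\]
So, at most $C$ values of $j$ occur. If $j'=j$, the same lemma applies in both directions: $y\in x+4E_{k_j}(x)$, and $E_{k_j}(y)$ is comparable to $E_{k_j}(x)$. As the cores are disjoint, comparing volumes leaves at most $C$ such points $y$. This proves the overlap bound.

Since the sets $P_{k_j}(x)$ lie in $3\B$, and since the cores are disjoint subsets of $U(k_j,j)$, we obtain
\[
\sum_j\sum_{x\in\mathcal X(k_j,j)}|F_{k_j}(x)|\le C
\quad{\rm and}\quad
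\sum_j\sum_{x\in\mathcal X(k_j,j)}2^{k_j-2j}|E_{k_j}(x)|\le C.
\]
Moreover, $|E_k(x)|\,|F_k(x)|=2^{-kd}|\B|^2$. So, by the Cauchy-Schwarz inequality,
\begin{equation}\label{eq_count}
\sum_j2^{-j-\frac{d-1}2k_j}m(k_j,j)\le C.
\end{equation}
Finally, $\overline m(k,j)=\sum_{i\ge0}\sum_{l=0}^km(k-l,j-i)$. The sum to be bounded is thus
\[
\sum_{i,l\ge0}2^{-i-\frac{d-1}2l}\sum_{j:k_j\ge l}2^{-(j-i)-\frac{d-1}2(k_j-l)}m(k_j-l,j-i).
\]
Each inner sum is at most $C$, by (\ref{eq_count}) applied to a shifted family. The outer series converges because $d\ge2$.

\subsubsection{Proof of Lemma \ref{lem_line}}\label{sec_proof_line}
For each $j$, let $\mathcal I_j$ be a maximal family of disjoint closed intervals of length $2\delta_j$ over which $f$ increases by more than $t_j$. It is finite, and by maximality the $j$-th set in the statement has measure at most $4\delta_j\#\mathcal I_j$.

Going through the indices in increasing order, keep an interval of $\mathcal I_j$ if it meets none of those kept before. The kept intervals are disjoint, so the sum of their thresholds is at most $4$. A kept interval of $\mathcal I_i$ meets at most two intervals of $\mathcal I_j$ for each $j>i$, because $\delta_i\le\delta_j$. Since $t_i+2\sum_{j>i}t_j\le3t_i$, we get $\sum_jt_j\#\mathcal I_j\le12$, and the result follows.

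\subsection{Proof of Theorem \ref{thm_universal}}\label{sec_proof_universal}

\subsubsection{The case $d\ge2$}
Let $g_1,\dots,g_J$ be given by Theorem \ref{thm_approx}. Fix $j$, and write $t=2^{-j}$ and $A_g=A_j(g,g_j)$. Say that $g\in\mathcal G$ is \emph{noisy} if $|Z(\phi)|\ge t\widehat\nu(A_g)$, where $\phi=(g-g_j)/|g-g_j|$ on $A_g$. Consider
\[
\xi=\sup\left\{\left(|A_g|-\frac{\Lambda(g)}{nt^2}\right)_+:g\textrm{ is noisy}\right\}.
\]
By Assumption \ref{ass_test}, $\Prob(\xi>s)\le2\sum_ge^{-\Lambda(g)-nt^2s}\le2e^{-nt^2s}$ for $s>0$. So, $\E(\xi)\le2/(nt^2)$.

Assume that $g$ is not noisy. Since $|g_j-u|\le t$ and $\langle\phi,g-g_j\rangle>4t$ on $A_g$,
\[
\left|Y(\phi)-\int_{A_g}\langle\phi,g_j\rangle d\widehat\nu\right|<2t\widehat\nu(A_g)\le\left|Y(\phi)-\int_{A_g}\langle\phi,g\rangle d\widehat\nu\right|.
\]
Thus $g$ does not refute $g_j$, while $g_j$ refutes $g$. In particular, only noisy elements can refute $g_j$, and
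\[
\pen_j(\widehat g_j)\le\crit_j(\widehat g_j)\le\crit_j(g_j)\le\pen_j(g_j)+\xi.
\]
If $\widehat g_j$ is noisy, then by the definition of $\xi$,
\[
|\B\setminus\Dom(\widehat g_j)|+|A_{\widehat g_j}|\le\pen_j(\widehat g_j)+\xi\le\pen_j(g_j)+2\xi.
\]
Otherwise, $g_j$ refutes $\widehat g_j$, and
\[
|\B\setminus\Dom(\widehat g_j)|+|A_{\widehat g_j}|\le\crit_j(\widehat g_j)+\pen_j(g_j)\le2\pen_j(g_j)+\xi.
\]
Let $\mathcal E_j$ be the set of points of $\B$ at which $\widehat g_j$ is undefined or $|\widehat g_j-u|>5t$. It is covered by $\B\setminus\Dom(\widehat g_j)$, $\B\setminus\Dom(g_j)$ and $A_{\widehat g_j}$. Therefore,
\begin{equation}\label{eq_bad}
\E(|\mathcal E_j|)\le3\pen_j(g_j)+\frac{4^{j+1}}{n}.
\end{equation}

Now let $0\le j\le J$ and $x\in\B\setminus(\mathcal E_1\cup\dots\cup\mathcal E_j)$. Then $|\widehat g_i(x)-u(x)|\le5\cdot2^{-i}$ for $0\le i\le j$. So $\widehat\jmath(x)\ge j$, and
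\[
|\widehat u(x)-u(x)|\le5\cdot2^{-j}+15\sum_{i>j}2^{-i}\le20\cdot2^{-j}.
\]
Taking the largest such $j$, we get on $\B$
\[
|\widehat u-u|^{\ps}\le40^{\ps}\left(2^{-J\ps}+\sum_{j=1}^J2^{-j\ps}\mathbf 1_{\mathcal E_j}\right).
\]
Note that $2^{-J\ps}\lesssim n^{-2/(d+1)}$, and that $\sum_j2^{-j\ps}4^j/n\lesssim1/n$ because $\ps>2$. Inequality (\ref{eq_bad}) and Theorem \ref{thm_approx} complete the proof.

\subsubsection{The case $d=1$}
Here $\ps=3$. Extend $u$ by $-1$ on $(-\infty,-1)$ and by $1$ on $(1,\infty)$, and fix $x\in[-1,1)$. Let $\xi_l$ be the larger of the two distances from $U_l^{\pm}$ to $[\inf_{I_l^{\pm}}u,\sup_{I_l^{\pm}}u]$. Then $\xi_l\le2$, and Assumption \ref{ass_test} gives $\Prob(\xi_l\ge t)\le4e^{-t^2/s_l^2}$ for $t>0$. So, each moment of $\xi_l/s_l$ is bounded by a numerical constant. With $\omega_l(x)=u(x+2\cdot4^{-l})-u(x-2\cdot4^{-l})$, monotonicity gives
\[
U_l^--\xi_l\le u(x)\le U_l^++\xi_l
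\quad{\rm and}\quad
|U_l^+-U_l^-|\le\omega_l(x)+2\xi_l.
\]
Let $l_*\le\overline l$ be the first $l$ such that $\omega_l(x)\le s_l$, and write $s_*=s_{l_*}$. By the definition of $\widehat l$,
\[
S:=|U_{\widehat l}^+-U_{\widehat l}^-|+s_{\widehat l}\le2s_*+2\xi_{l_*}.
\]
Consider $\Xi=\sum_l\xi_l/\max\{s_*,s_l^2/s_*\}=\sum_l2^{-|l-l_*|}\xi_l/s_l$. Each of its moments is bounded, by Minkowski's inequality. Since $s_{\widehat l}\le S$,
\[
|\widehat u(x)-u(x)|\le S+\xi_{\widehat l}\le S+\Xi\max\left\{s_*,\frac{S^2}{s_*}\right\}.
\]
So, by the Cauchy-Schwarz inequality, and since $s_l^2=4^l/n$,
\[
\E(|\widehat u(x)-u(x)|^3)\lesssim s_*^3\le n^{-\frac32}+\frac8n\sum_{l<\overline l}\frac{s_l}{4^{-l}}\mathbf 1_{\omega_l(x)>s_l}.
\]
By Lemma \ref{lem_line} with $j=-l$, $t_j=s_l$ and $\delta_j=2\cdot4^{-l}$, the integral of the right-hand side over $[-1,1]$ is at most $C/n$.

\subsection{Proof of Proposition \ref{prop_smooth}}
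Let $(s_k)$ be a sequence of elements of $\mathcal S$ which is dense in $\mathcal S$ for the $\mathbb L^p(Q)$-seminorm, denoted here by $\|\cdot\|$. Define $\Pi_h(\widehat b)$ as the first $s_k$ such that $\|s_k-\widehat b\|<\inf_l\|s_l-\widehat b\|+h$.

Extend $-b-\mu\,{\rm Id}$ to a bounded monotone map $v$ on $\R^d$ with $|v|\le M+\mu R$. Let $K_{\epsilon}$ be a smooth probability density supported in $\epsilon\B$. The map $K_{\epsilon}\star v$ is smooth, Lipschitz and monotone. So, for $\epsilon\le1/R$,
\[
b_{\epsilon}=-K_{\epsilon}\star v-(\mu+\epsilon){\rm Id}\quad\textrm{belongs to $\mathcal S$},
\]
and $\|b_{\epsilon}-b\|\to0$ as $\epsilon\to0$. Hence $\inf_l\|s_l-\widehat b\|\le\|b-\widehat b\|$, and the triangle inequality gives the result.

\subsection{Proof of Theorem \ref{thm_upper}}\label{sec_proof_upper}
The only property of the occupation measure that we need is the following one, proved in Section \ref{sec_proof_occupation}.

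\begin{lemma}\label{lem_occupation}
Under Assumption \ref{ass_sde}, there exist $R,c>0$, depending only on $\Theta$, such that $Q\subset R\B$ and, for every Borel set $A\subset R\B$ and every $T\ge\Delta$,
\[
\E\left[\exp\left(-\frac1{\Delta}\int_0^T\mathbf 1_A(X_s)ds\right)\right]\le e^{-cT|A|}.
\]
\end{lemma}
\noindent
By independence, there is $c_3>0$ such that $\E(e^{-\widehat\nu(A)})\le e^{-c_3NT|A|}$ for every Borel set $A\subset\B$. Moreover,
\[
Z(\phi)=-\frac1{M\Delta}\sum_{i=1}^N\int_0^T\left\langle\phi\left(\frac{X_s^i}R\right),\sigma(X_s^i)dW_s^i\right\rangle,
\]
where $W^i$ drives $X^i$. This is the terminal value of a continuous martingale with quadratic variation at most $v\widehat\nu(A)$, where $v=\max\{2,\kappa/(M^2\Delta)\}$. For $t\in(0,2]$, the variables
\[
\mathcal Z_{\pm}=\exp\left(\pm\frac tvZ(\phi)-\frac{t^2}{2v}\widehat\nu(A)\right)
\]
therefore have expectation at most $1$. On $\{\pm Z(\phi)\ge t\widehat\nu(A)\}$, one has $\mathcal Z_{\pm}^{1/2}e^{-t^2\widehat\nu(A)/(4v)}\ge1$. By the Cauchy-Schwarz inequality, and by Jensen's inequality since $t^2/(2v)\le1$,
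\[
\Prob(\pm Z(\phi)\ge t\widehat\nu(A))\le\E\left(e^{-\frac{t^2}{2v}\widehat\nu(A)}\right)^{\frac12}\le\exp\left(-\frac{c_3}{4v}NTt^2|A|\right).
\]
So, the inequality in Assumption \ref{ass_test} holds with $n=\mathfrak cNT$ and $\mathfrak c=c_3/(4v)$. If $n\ge1$, Theorem \ref{thm_universal} applies. If $n<1$, its conclusion is obvious for $\widehat u=0$. By Proposition \ref{prop_smooth},
\[
\mathcal R_{\ps}(\widetilde a,a)\lesssim(NT)^{-\frac2{\ps(d+1)}}+h\lesssim(NT)^{-\frac1{d+2}}.
\]
H\"older's inequality gives the result for $p\le\ps$. For $p>\ps$, since $|\widetilde a-a|\le C$ on $Q$,
\[
\mathcal R_p(\widetilde a,a)^p\le C^{p-\ps}\mathcal R_{\ps}(\widetilde a,a)^{\ps}\le C^p(NT)^{-\frac2{d+1}}.
\]

\subsubsection{Proof of Lemma \ref{lem_occupation}}\label{sec_proof_occupation}
Write $\Prob_x$ and $\E_x$ when $X$ starts from $x$. By (\ref{cond_a}), $2\langle x,a(x)\rangle\le-\mathfrak m|x|^2+L^2/\mathfrak m$. It\^o's formula for $e^{\mathfrak ms}|X_s|^2$, localization and Fatou's lemma give
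\begin{equation}\label{eq_moment}
\E_x(|X_s|^2)\le e^{-\mathfrak ms}|x|^2+K\quad{\rm with}\quad K=\frac{L^2}{\mathfrak m^2}+\frac{d\kappa}{\mathfrak m}.
\end{equation}
Set $\lambda=(1-e^{-\mathfrak m\Delta})/2$, and choose $R$ such that $\lambda R^2\ge K+1$ and $Q\cup\{x_0\}\subset R\B$.

\medskip\noindent
{\bf One period.} Until its exit time $\zeta$ from the open ball of radius $R+1$, $X$ has the same law as the diffusion process with the bounded drift function $a\mathbf 1_{(R+1)\B}$. By Menozzi et al. \cite{MPZ21}, Theorem 1.2.(i), a diffusion process with a bounded Borel drift function and with $\sigma$ satisfying (\ref{cond_sigma}) has a transition density such that
\[
C^{-1}s^{-\frac d2}e^{-\frac{C|x-y|^2}{s}}\le\overline p_s(x,y)\le Cs^{-\frac d2}e^{-\frac{|x-y|^2}{Cs}},\quad\forall s\in(0,\Delta],
\]
where $C$ depends only on $d,\kappa,\alpha,\Delta$ and the bound on the drift. (The flow appearing in their statement moves points by at most a constant times $s$, and is absorbed in $C$.) By the strong Markov property at $\zeta$, for $x\in R\B$ and $A\subset R\B\cap(x+\sqrt s\B)$,
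\[
\Prob_x(X_s\in A)\ge\Prob_x(X_s\in A,\zeta>s)\ge|A|\left(cs^{-\frac d2}-C\sup_{0<r\le s}r^{-\frac d2}e^{-\frac1{Cr}}\right)\ge|A|,
\]
provided that $s\le s_0$, where $s_0\in(0,\Delta]$ depends only on $\Theta$.

Fix an integer $l$ such that $\Delta/l\le s_0$ and $2R/l\le\delta:=\frac13\sqrt{\Delta/(2l)}$. For $s\in[\Delta/2,\Delta]$, the transition kernel at time $s/l$ from $x\in R\B$ dominates $\mathbf 1_{|y-x|\le3\delta}\mathbf 1_{R\B}(y)dy$. Iterate this bound $l$ times, restricting the $i$-th intermediate point to the intersection of $R\B$ with the ball of radius $\delta$ centered at $x+i(y-x)/l$. This gives $\Prob_x(X_s\in A)\ge c|A|$ for all $x\in R\B$ and $A\subset R\B$.

Consider $O=\Delta^{-1}\int_0^{\Delta}\mathbf 1_A(X_s)ds\in[0,1]$. Since $e^{-O}\le1-O/2$, there is $c_4>0$ such that
\[
\E_x(e^{-O})\le1-c_4|A|\mathbf 1_{|x|\le R},\quad\forall x\in\R^d.
\]

\noindent
{\bf Iteration.} Set $\beta=c_4|A|/(K+1+|x_0|^2)\le1$ and $\Psi(x)=1+\beta|x|^2$. By (\ref{eq_moment}),
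\[
\E_x(e^{-O}\Psi(X_{\Delta}))\le1-c_4|A|\mathbf 1_{|x|\le R}+\beta(1-2\lambda)|x|^2+\beta K.
\]
For $x=x_0$, the right-hand side is at most $1-\beta$. For every $x$, it is at most
\[
1-\beta+\beta(1-\lambda)|x|^2\le(1-\lambda\beta)\Psi(x),
\]
by the choice of $\beta$ if $|x|\le R$, and by that of $R$ otherwise. Since $\Psi\ge1$, the Markov property bounds the expectation in the lemma by $(1-\lambda\beta)^{\lfloor T/\Delta\rfloor}\le e^{-\lambda\beta T/(2\Delta)}$.

\subsection{Proof of Theorem \ref{thm_lower}}
We follow Assouad's method (see Tsybakov \cite{T09}, Chapter 2). Choose a cube $\overline x+[-r,r]^d\subset Q$ with $r\le1$. Put $n=\max\{NT,r^{-(d+2)}\}$, so that $n\asymp NT$. We treat simultaneously the two choices
\[
{\rm (I)}\quad t=n^{-\frac1{d+2}},\ \tau=t^2
\qquad{\rm and}\qquad
{\rm (II)}\quad t=1,\ \tau=n^{-\frac2{d+1}}.
\]
Set $h_1=\dots=h_{d-1}=\sqrt{\tau}$, $h_d=\tau/t$ and $\delta=\tau/t^2$. In both cases, $h_d\le\sqrt{\tau}\le r$, $h_d\le\delta\le1$ and $\prod_ih_i=1/(nt^2)$. So, the intersection of the cube with the slab $\mathcal L=\{x:|x_d-\overline x_d|\le\delta\}$ contains $m\asymp\delta nt^2=n\tau$ disjoint boxes $Q_k=y^k+\prod_i(-h_i,h_i)$.

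\medskip\noindent
{\bf Hypotheses.} Let $\vartheta\in C^{\infty}(\R)$ be such that $|\vartheta'|\le2$, $\vartheta''\ge\mathbf 1_{[-1,1]}$ and $\vartheta''$ is bounded. Let $\chi\neq0$ be smooth, compactly supported in $(-1,1)^d$, with $|\nabla\chi|\le1$ and $\|\nabla^2\chi\|\le1$. Consider
\[
f(x)=\sum_{i<d}\vartheta(x_i-\overline x_i)+\delta\vartheta\left(\frac{x_d-\overline x_d}{\delta}\right),
\quad
\chi_k(x)=\tau\chi\left(\frac{x_1-y_1^k}{h_1},\dots,\frac{x_d-y_d^k}{h_d}\right)
\]
and, for $\omega\in\{0,1\}^m$ and $0<\epsilon\le L/(3\sqrt d)$,
\[
a_{\omega}(x)=-\mathfrak mx-\epsilon\nabla\left(f+\sum_{k=1}^m\omega_k\chi_k\right)(x).
\]
The function $f$ is convex and, on $Q_k$,
\[
\nabla^2f\ge{\rm diag}(1,\dots,1,\delta^{-1})=\tau\,{\rm diag}(h_i^{-2})\ge-\nabla^2\chi_k.
\]
So $f+\sum_k\omega_k\chi_k$ is convex. Since $|\nabla f|\le2\sqrt d$ and $|\nabla\chi_k|\le t\le1$, we also have $|a_{\omega}(x)|\le L(1+|x|)$. Thus $a_{\omega}\in\mathcal A$, and it is a $C^{\infty}$ gradient field with a bounded derivative.

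\medskip\noindent
{\bf Divergences.} Let $\Prob_{\omega}$ be the law of the data when $a=a_{\omega}$, and let $\omega^k$ be $\omega$ with its $k$-th coordinate switched. Apply It\^o's formula to the last term of $f$, which is $2$-Lipschitz. By (\ref{cond_sigma}), (\ref{eq_moment}) and $T\ge\Delta$,
\[
\frac1{2\kappa\delta}\E_{\omega}\int_0^T\mathbf 1_{\mathcal L}(X_s)ds\le2\E_{\omega}|X_T-x_0|+2\E_{\omega}\int_0^T|a_{\omega}(X_s)|ds\le CT.
\]
Hence, by Girsanov's theorem, the Kullback-Leibler divergences satisfy
\[
\sum_{k=1}^m{\rm KL}(\Prob_{\omega},\Prob_{\omega^k})\le\frac{N\kappa\epsilon^2t^2}2\E_{\omega}\int_0^T\mathbf 1_{\mathcal L}(X_s)ds\le C\epsilon^2n\tau\le C\epsilon^2m,
\]
where $C$ does not depend on $\epsilon$. Fix $\epsilon$ so that the right-hand side is at most $m/2$. By Pinsker's and Jensen's inequalities, the mean over $k$ of the total variation distances ${\rm TV}(\Prob_{\omega},\Prob_{\omega^k})$ is at most $1/2$.

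\medskip\noindent
{\bf Conclusion.} For any estimator $\widehat a$,
\[
\int_{Q_k}(|\widehat a-a_{\omega}|^p+|\widehat a-a_{\omega^k}|^p)\ge2^{1-p}\epsilon^p\int_{Q_k}|\partial_d\chi_k|^p\ge c^p\frac{t^{p-2}}n.
\]
Pairing $\omega$ with $\omega^k$ on each box, we obtain
\[
\frac1{2^m}\sum_{\omega}\mathcal R_p(\widehat a,a_{\omega})^p
\ge\frac{c^pt^{p-2}}{2n}\cdot\frac1{2^m}\sum_{\omega}\sum_{k=1}^m(1-{\rm TV}(\Prob_{\omega},\Prob_{\omega^k}))
\gtrsim c^pt^{p-2}\tau.
\]
The quantity $t^{p-2}\tau$ equals $n^{-p/(d+2)}$ in Case (I), and $n^{-2/(d+1)}$ in Case (II). The larger of the two is $n^{-p\rho(p)}$, which proves the theorem.

\end{document}
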